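\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sH}{\mathsf H}
\newcommand{\sK}{\mathsf K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Local Minimax Risk for Cross-Country Covariances\\
with Weak Global Factors and General National Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

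\begin{abstract}
The theory of Double-POET requires global factors at least as strong as the national ones, and sparse residuals. We study the opposite situation. Returns are Gaussian and i.i.d.\ over time, and a fixed number of countries are independent given $k$ weak global factors. The number of assets in each country is proportional to the sample size and may exceed it. The national covariance matrices are unknown and have eigenvalues bounded away from zero. They may have any eigenvectors, any compactly supported limiting spectrum, and strong national factors. Suppose that each country has full-rank global loadings and that there are at least three countries, or two if $k=1$. At every such parameter, we find the exact local minimax risk for the cross-country covariance matrices, and the exact accuracy with which the global factor and loading spaces can be recovered. One polynomial-time procedure attains all these limits without knowing any parameter. For $k=1$, each country has an explicit vote in $(0,1]$, and recovery is possible if and only if the votes total more than one. We also obtain a formula for the blessing of dimensionality, that is, for what foreign data add to the estimation of domestic loadings.
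\end{abstract}

\section{Introduction}

Multi-level factor models describe international data by global factors, which act on all countries, and national factors, which act on one \citep{kose,andreou}. Extending the POET estimator of \citet{poet}, \citet{choikim} used this structure to estimate large volatility matrices. Their Double-POET method extracts global principal components, then national ones, and thresholds the remainder. They also argued that there is a blessing of dimensionality: foreign assets help to estimate the global component of a domestic covariance matrix. See also \citet{li}.

Their analysis requires the global eigenvalues to grow faster than $p^{3/5}$, and at least as fast as the national ones. Yet the property that makes a factor global is that countries share it, and a shared factor can be much smaller than the national risks around it. How well can such a factor be learned, together with the covariances that it creates between markets? How much do foreign data contribute?

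Exact answers are known in special cases. For one panel, principal components are consistent when the signal is large enough \citep{baing,fyz}, and they undergo a phase transition when it is bounded \citep{bbp,onatski}. For several panels with white noise, \citet{hong} and \citet{baharav} find the best weighted principal components, and \citet{behne} and \citet{ysl} give information-theoretic limits in multi-group and multi-view spiked models. \citet{du} find the optimal thresholds in two-view spiked and canonical correlation models. Sample canonical correlations \citep{bao,bg} allow any national covariance. However, they depend only on the span of each country's return series, which contains no information once a country has as many assets as dates. \citet{bbp2} optimize cross-covariance estimates among those that keep the sample singular vectors.

This paper answers both questions for general national covariance matrices and any ratio of assets to dates. We assume Gaussian i.i.d.\ returns, a fixed number of countries that are independent given the global factors, and the spectral and rank conditions of Assumption \ref{as}. The lower bound holds for all estimators, even those that know each country's parameters up to a rotation and a vanishing perturbation. The matching procedure knows nothing about the parameters, including the numbers of factors. It transforms the spectrum of each country's Gram matrix nonlinearly, and then pools the countries. To our knowledge, these limits were not known for general national covariance matrices, even with one global factor.

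The main new step shows that, under a least favorable prior, the posterior of the factors is close to a Gaussian law with an explicit precision matrix. Its proof rests on a smoothing argument, which hides the fine structure of the sample eigenvectors at negligible cost in entropy. Several other ingredients are borrowed. We use asymptotic freeness \citep{voi} and conditional freeness \citep{bls,cdg}. Our fixed-point equation is a form of operator-valued subordination \citep{bms}, and resembles the equations of \citet{opper}. The pooled matrix is an analogue of the Bethe Hessian of \citet{saade}. Spectral preprocessing of a single matrix with structured noise appears in \citet{barbier} and \citet{dudeja}.

Section \ref{sec2} gives the model and the procedure. Section \ref{sec3} states the results, and Section \ref{sec4} concludes. The proofs are in Appendix \ref{app}.

\section{Model Setup and Estimation Procedure}\label{sec2}

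We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $K^\dagger$ for a pseudoinverse. We identify $\R^r\otimes\R^T$ with the $T\times r$ matrices. If $X$ is a function with values in the symmetric $r\times r$ matrices and $K$ is a symmetric $T\times T$ matrix, then $X(K)$ is the $rT\times rT$ matrix with blocks $X_{ab}(K)$. The Stieltjes transform of a measure $\mu$ is $\int(\lambda-z)^{-1}d\mu(\lambda)$. The constant $C$ may change from line to line.

\subsection{Multi-Level Factor Model}

For countries $j=1,\dots,J$ and dates $t=1,\dots,T$, we observe
\begin{equation}\label{model}
y_t^j=B_jG_t+e_t^j\in\R^{p_j},\qquad G_t\sim N(0,I_k),\qquad e_t^j\sim N(0,\Sigma_E^j).
\end{equation}
All the $G_t$ and $e_t^j$ are independent. The numbers $J$ and $k$ are fixed, and country membership is known. The national component $e_t^j$ contains both the national factors and the idiosyncratic errors, and we never separate them. The blocks of the volatility matrix are
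\[
\Sigma^j=B_jB_j'+\Sigma_E^j,\qquad \Sigma^{jl}=B_jB_l'\quad(j\ne l).
\]
Let $Y_j$ be the $T\times p_j$ matrix of returns and $G$ the $T\times k$ matrix of factors, and put $K_j=Y_jY_j'/T$.

There are three targets. An estimate of $\Sigma^{jl}$ is judged by its squared Frobenius error. An estimate of the factor space is an orthogonal projection $P$ on $\R^T$ of rank $o(T)$, judged by the explained second moment $G'PG/T$. An estimate of the loading space of country $j$ is an orthogonal projection $P_j$ on $\R^{p_j}$ of rank $o(T)$, judged by $B_j'P_jB_j$.

\subsection{Spectral Pooling Procedure}\label{proc}

A \emph{candidate} of size $r$ is a tuple $(X_1,\dots,X_J)$ of symmetric $r\times r$ matrix polynomials in $(1+\lambda)^{-1}$ with rational coefficients. Fix an enumeration of all candidates, with repetitions allowed, in which the size and description length of the $i$th are $O(i)$. Let $n=\lfloor\log T\rfloor$.
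\begin{enumerate}
\item For each of the first $n$ candidates, compute the eigenvectors for the $n$ smallest eigenvalues of $\sum_jX_j(K_j)$. Read each eigenvector as a $T\times r$ matrix.
\item Let $\widehat P$ be the projection onto the span of all columns of these matrices.
\item Let $\widehat P_j$ be the projection onto the span of the vectors
\[
Y_j'\,1_{((i-1)/n,\,i/n]}(K_j)\,s,\qquad s\in\operatorname{range}\widehat P,\quad 1\le i\le n^2.
\]
\item To estimate covariances, put $T_0=\lfloor\sqrt T\rfloor$, run Steps 1--3 on the first $T-T_0$ dates, and set
\[
\widehat\Sigma^{jl}=\widehat P_j\Big(\frac1{T_0}\sum_{t>T-T_0}y_t^jy_t^{l\prime}\Big)\widehat P_l .
\]
\end{enumerate}
The ranks of $\widehat P$ and $\widehat P_j$ are $O(n^3)$ and $O(n^5)$. The main cost is $O(\log T)$ eigendecompositions of matrices of order $O(T\log T)$.

\section{Asymptotic Properties}\label{sec3}

\begin{assum}\label{as}
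For every $j$, as $T\to\infty$:
\begin{itemize}
\item[(i)] $p_j/T\to c_j\in(0,\infty)$, and $\lambda_{\min}(\Sigma_E^j)$ is bounded away from zero.
\item[(ii)] If $(x_i,u_i)$ are the eigenpairs of $\Sigma^j$, then
\[
p_j^{-1}\sum_i\delta_{x_i}\to\pi_j,\qquad \sum_iB_j'u_iu_i'B_j\,\delta_{x_i}\to\beta_j
\]
against bounded continuous functions. The limits $\pi_j$ and $\beta_j$ have compact support.
\item[(iii)] The matrix $\bar\beta_j=\lim B_j'B_j$ is positive definite. Either $J\ge3$, or $J=2$ and $k=1$.
\end{itemize}
\end{assum}

\begin{remark}
No sparsity or eigenvalue gap is assumed. A country may have $o(T)$ national factors of any strength, and a number proportional to $T$ of bounded strength. Condition (ii) says that the global factors are weak, and that their loadings have vanishing mass along the diverging eigenvalues. Our setting does not contain that of \citet{choikim}, who allow a growing number of countries, non-Gaussian dependent data, and sparse residual correlation between countries.
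\end{remark}

We now define the limits. The eigenvalue distribution of $K_j$ converges to the law $\mu_j$ whose Stieltjes transform $m_j$ solves
\begin{equation}\label{mp}
z=-\frac1{m_j(z)}+c_j\int\frac{x\,d\pi_j(x)}{1+xm_j(z)}
\end{equation}
\citep{silv}. For $\lambda>0$ the boundary value $m_j(\lambda)=m_j(\lambda+i0)$ exists, and $\mu_j$ has density $\operatorname{Im}m_j/\pi$ on $(0,\infty)$ \citep{sc}. Define the $k\times k$ matrix functions
\begin{equation}\label{WL}
W_j(\lambda)=I-\int\Big(1-\frac1{|1+xm_j(\lambda)|^2}\Big)\frac{d\beta_j(x)}x,\qquad
L_j(\lambda)=\int\frac{d\beta_j(x)}{|1+xm_j(\lambda)|^2},
\end{equation}
with $|m_j(0)|=\infty$ if $\mu_j$ has an atom at zero. The kernel $|1+xm_j|^{-2}$ is the one in the eigenvector overlap formula of \citet{lp}. The matrix $W_j(\lambda)$ is the average second moment of the factors along the eigenvectors of $K_j$ with eigenvalues near $\lambda$. For $\omega\succeq0$, put
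\begin{equation}\label{F}
F_j(\omega)=\Big(\int(W_j^{-1}+\omega)^{-1}d\mu_j\Big)^{-1}-I-\omega .
\end{equation}
By Lemma \ref{fp}, the system
\begin{equation}\label{sys}
\Gamma_j=F_j(\omega_j),\qquad \omega_j=\sum_{l\ne j}\Gamma_l,\qquad j=1,\dots,J,
\end{equation}
has a largest positive semidefinite solution. From now on $\Gamma_j$ and $\omega_j$ refer to it. One may read $\omega_j$ as the precision with which the other countries report the factors to country $j$.

Let $\rho_j$ be the matrix measure with Stieltjes transform $\int xm_j(1+xm_j)^{-1}d\beta_j(x)$, and let $\rho_j^s$ be its singular part with respect to $\mu_j$. Define
\begin{align}
M&=I-\Big(I+\sum_j\Gamma_j\Big)^{-1},\qquad Q_j^0=\int_{(0,\infty)}\lambda^{-1}d\rho_j^s,\label{M}\\
Q_j&=Q_j^0+\int_{(0,\infty)}\lambda^{-1}L_j\,\omega_j(I+W_j\omega_j)^{-1}L_j\,d\mu_j,\label{Q}\\
R_{jl}&=\tr(\bar\beta_j\bar\beta_l)-\tr(Q_jQ_l).
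\end{align}

\begin{thm}\label{upper}
Under model \eqref{model} and Assumption \ref{as}, the procedure of Section \ref{proc} satisfies, for all $j\neq l$,
\begin{align}
G'\widehat PG/T&\succeq M-o_P(1),\label{u1}\\
B_j'\widehat P_jB_j&\succeq Q_j-o_P(1),\label{u2}\\
\|\widehat\Sigma^{jl}-\Sigma^{jl}\|_F^2&\le R_{jl}+o_P(1).\label{u3}
\end{align}
\end{thm}

\begin{remark}
The candidates that matter approximate $X_j=W_j^{-1}$, with value zero at outlying eigenvalues that carry the factors. The recoverable part of $G$ is asymptotically an eigenvector of $\sum_jX_j(K_j)$ with eigenvalue $J-1$. The enumeration serves only to adapt to the unknown $W_j$. It is an asymptotic device, and we claim no rate of convergence for it.
\end{remark}

\subsection{Local Minimax Lower Bound}

Let $\Theta_T(\eps)$ be the set of parameters $(A_j'B_j,\,A_j'\Sigma_E^jA_j)_{j\le J}$, where the square matrices $A_j$ satisfy $\|A_j'A_j-I\|\le\eps$. Thus each country is known up to a rotation of its assets and a relative error $\eps$.

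\begin{thm}\label{lower}
Under model \eqref{model} and Assumption \ref{as}(i)--(ii), there are $\eps_T\to0$ and priors on $\Theta_T(\eps_T)$ with the following property. Draw the parameter from the prior. Then for all data-dependent projections $P$ and $P_j$ whose ranks are bounded by a sequence that is $o(T)$, and all estimators $\widetilde\Sigma^{jl}$,
\begin{align}
G'PG/T&\preceq M+o_P(1),\label{l1}\\
B_j'P_jB_j&\preceq Q_j+o_P(1),\label{l2}\\
\|\widetilde\Sigma^{jl}-\Sigma^{jl}\|_F^2&\ge R_{jl}-o_P(1).\label{l3}
\end{align}
Here $B_j$ and $\Sigma^{jl}$ belong to the drawn parameter. If Assumption \ref{as}(iii) also holds, then \eqref{u1}--\eqref{u3} hold uniformly over $\Theta_T(\eps_T')$ for every $\eps'_T\to0$.
\end{thm}

In particular, under Assumption \ref{as}, for every $\delta>0$,
\[
\sup_{\Theta_T(\eps_T)}\Pr\big(\|\widehat\Sigma^{jl}-\Sigma^{jl}\|_F^2>R_{jl}+\delta\big)\to0,\qquad
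\inf_{\widetilde\Sigma^{jl}}\sup_{\Theta_T(\eps_T)}\Pr\big(\|\widetilde\Sigma^{jl}-\Sigma^{jl}\|_F^2>R_{jl}-\delta\big)\to1 .
\]
In this sense $R_{jl}$ is the exact local minimax risk. Competing estimators may use $k$, $\pi_j$ and $\beta_j$, so not knowing these costs nothing in the limit.

\subsection{Phase Transition}

For $k=1$, define the \emph{vote} of country $j$ by
\[
v_j=1-\Big(\int W_j^2\,d\mu_j\Big)^{-1}\quad\text{if }\int W_j\,d\mu_j=1,\qquad v_j=1\quad\text{otherwise}.
\]
The second case occurs when a vanishing fraction of the domestic principal components already explains part of the factor.

\begin{thm}\label{votes}
Let $k=1$ and let Assumption \ref{as} hold. Then $0<v_j\le1$. If $\sum_jv_j\le1$, then $M=0$ and all $Q_j=0$, so the zero estimate of $\Sigma^{jl}$ is locally minimax. If $\sum_jv_j>1$, then $M>0$ and all $Q_j>0$.
\end{thm}

\begin{remark}
The vote is positive however large $c_j$ is and however small $\bar\beta_j$ is. If all countries have the same limits and vote $v$, the factor becomes recoverable exactly when $J>1/v$.
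\end{remark}

\begin{remark}
Let $k=1$, $\Sigma_E^j=I$ and $\bar\beta_j=\theta_j$. Then \eqref{mp} and \eqref{WL} give $1/W_j(\lambda)=1+\theta_j-\theta_j\lambda/(\theta_j+c_j)$. The transform is affine, and pooling reduces to principal components with the weights $\theta_j/(\theta_j+c_j)$ of \citet{baharav}. Equation \eqref{sys} becomes $\Gamma_j=\theta_j^2M/(c_j+\theta_jM)$, so a positive $M$ solves their equation $\sum_j\theta_j^2(1-M)/(c_j+\theta_jM)=1$.
\end{remark}

\subsection{Blessing of Dimensionality}

The two terms in \eqref{Q} are the domestic and the foreign contributions.

\begin{thm}\label{bless}
Let Assumption \ref{as} hold, and draw the parameter from the prior of Theorem \ref{lower}.
\begin{itemize}
\item[(i)] Every projection $P_j$ of rank $o(T)$ computed from $Y_j$ alone satisfies $B_j'P_jB_j\preceq Q_j^0+o_P(1)$. Equality is attained by a suitable set of domestic principal components, whose choice may use the center of $\Theta_T$.
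\item[(ii)] The gain $Q_j-Q_j^0$ from foreign data is nonzero if and only if $M\ne0$. It is positive definite if $M$ is.
\end{itemize}
\end{thm}

\section{Conclusion}\label{sec4}

Under model \eqref{model} and Assumption \ref{as}, we have found the exact limits for estimating cross-country covariances and the spaces of weak global factors and loadings, together with a procedure that attains them adaptively. The national volatility matrices need not be sparse or consistently estimable. Our proofs use Gaussianity, independence over time, and a fixed number of countries. Removing these conditions remains open, as does finding an adaptive procedure with a useful finite-sample rate.

\appendix
\section{Appendix}\label{app}

\subsection{Preliminary Lemmas}

Limits of random quantities are in probability. Assumption \ref{as}(i)--(ii) is in force throughout. We omit the index $j$ when only one country is involved.

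Let $[0,D]$ contain the supports of $\pi$ and $\beta$, and put $B^\flat=1_{[0,2D]}(\Sigma)B$. Then $\|B-B^\flat\|\to0$. We study the loadings through the $T\times k$ matrix
\[
\zeta=YB^\flat+\xi,
\]
where $\xi$ has independent standard normal entries and is independent of the model.

\begin{lem}\label{profile}
For every $\varphi\in C[0,\infty]$,
\[
\frac1T(G,\zeta)'\varphi(K)(G,\zeta)\to\int\varphi\,d\begin{pmatrix}\nu&\kappa\\ \kappa&\rho+\mu I\end{pmatrix},
\]
where $\nu$, $\kappa$ and $\rho$ have the Stieltjes transforms
\begin{equation}\label{st}
mI-\int\frac{m^2\,d\beta}{1+xm},\qquad \int\frac{m\,d\beta}{1+xm},\qquad\int\frac{xm\,d\beta}{1+xm}.
\end{equation}
The absolutely continuous parts of $\nu$ and $\kappa$ with respect to $\mu$ have densities $W$ and $L$.
\end{lem}

\begin{proof}
In an eigenbasis of $\Sigma$, write $Y=Z\Sigma^{1/2}$, so that $K=\sum_ix_iz_iz_i'/T$ with independent standard Gaussian columns $z_i$. Fix $s>0$, put $R=(K+s)^{-1}$ and $m=m(-s)$, and mark deleted columns by subscripts. The Sherman--Morrison formula gives $z_i'Rz_i/T=q_i/(1+x_iq_i)$, where $q_i=z_i'R_{(i)}z_i/T$. Since $|\tr R_{(i)}-\tr R|\le1/s$, we have $\max_i\E|q_i-m|\to0$.

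For $i\ne l$, two applications of the formula give $|z_i'Rz_l|\le|z_i'R_{(il)}z_l|$, which has second moment at most $T/s^2$. By sign symmetry, these terms are uncorrelated for distinct unordered pairs. So, for deterministic vectors $u,\tilde u$ of bounded norm,
\[
u'Z'RZ\tilde u/T-u'm(I+m\Sigma)^{-1}\tilde u\to0.
\]
Now $\zeta=Z\Sigma^{1/2}B^\flat+\xi$, and $G$ is $Z\Sigma^{-1/2}B$ plus independent noise with row covariance $I-B'\Sigma^{-1}B$. This gives \eqref{st}. Multiplying by $s\to\infty$ shows that no mass escapes to infinity.

The densities are the $\mu$-a.e.\ limits of ratios of Poisson integrals. They follow from $\operatorname{Im}\{m/(1+xm)\}=\operatorname{Im}m/|1+xm|^2$.
\end{proof}

To treat factors and loadings together, consider any array whose rows are standard normal, and jointly Gaussian with the returns and i.i.d.\ over dates. Call it \emph{admissible} if:
\begin{itemize}
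\item[(a)] the countries are independent given the array;
\item[(b)] the conditional covariance of a row given any one country is at least $\sigma^2I$, for a fixed $\sigma>0$;
\item[(c)] its spectral measure under each $K_j$ has a limit $\nu_j$, as in Lemma \ref{profile}.
\end{itemize}
The array $G$ is admissible, because $I-B'\Sigma^{-1}B=(I+B'\Sigma_E^{-1}B)^{-1}$.

For a fixed $j$, let $G^+$ consist of $G$ and the standardized residual of $\zeta_j$ on $G$. This residual is a function of $e^j$ and $\xi$, and $(G,\zeta_j)$ is a linear transform of $G^+$ that has an invertible limit. Given $Y_j$, the rows of $(G,\zeta_j)$ have covariance $\diag(I-B'\Sigma^{-1}B,I)$. So $G^+$ is admissible, with $\nu_l^+=\diag(\nu_l,\mu_lI)$ for $l\ne j$.

When discussing a general admissible array we keep the letters $G$ and $k$. We write $d\nu_j=W_jd\mu_j+d\nu_j^s$ and define $F_j,\Gamma_j,\omega_j,M$ by \eqref{F}--\eqref{M}. The total mass of $\nu_j$ is $I$, and (b) gives $W_j\succeq\sigma^2I$. Choose a Borel set $\mathcal A_j$ of full $\mu_j$ measure that carries no singular mass. Put $X_j=W_j^{-1}$ on $\mathcal A_j$, and $X_j=0$ elsewhere. Then
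\begin{equation}\label{Xnu}
0\preceq X_j\preceq\sigma^{-2}I,\qquad X_j\,d\nu_j=I\,d\mu_j .
\end{equation}
We use the same sets for $G$ and $G^+$, and remove $\mu_j$-null sets from them as needed.

\begin{lem}\label{fp}
\begin{itemize}
\item[(i)] For an admissible array, $F_j$ is positive semidefinite, increasing and concave. Iterating \eqref{sys} from $\Gamma_j^{(0)}=\int X_jd\mu_j-I$ gives a sequence that decreases to the largest solution.
\item[(ii)] For $G$, under Assumption \ref{as}(iii), all $\Gamma_j$, all $\omega_j$ and $M$ have the same range $V$. Each $W_j(\lambda)$ preserves $V$, and $F_j(\omega_j/2)\succ\Gamma_j/2$ on $V$.
\item[(iii)] For $G^+$ built from country $j$, we have $\omega_j^+=\diag(\omega_j,0)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Among functions $f$ with $\int fd\mu=v$, the minimum of $\int f'(X+\omega)fd\mu$ is $v'(I+\omega+F(\omega))v$. It is attained when $(X+\omega)f$ is constant. The infimum over $L^2(\mu)$ is the same, as one sees by adding $\eps I$ to $X$ and letting $\eps\downarrow0$. Hence
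\begin{equation}\label{var}
v'F(\omega)v=\min_{\int fd\mu=v}\Big\{\mathcal E(f)+\int(f-v)'\omega(f-v)\,d\mu\Big\},
\end{equation}
where
\[
\mathcal E(f)=\int f'Xf\,d\mu-\|v\|^2=v'\nu^s([0,\infty])v+\int(f-Wv)'X(f-Wv)\,d\mu\ge0 .
\]
So $F$ is positive semidefinite, increasing, concave, and continuous along decreasing sequences. Taking $f=v$ gives $F\preceq\Gamma^{(0)}$. The iteration therefore decreases to a solution, and it stays above any positive semidefinite tuple satisfying $\Gamma_j\preceq F_j(\sum_{l\neq j}\Gamma_l)$.

(ii) If $\Gamma_lv=0$, then \eqref{var} gives
\begin{equation}\label{ker}
\nu_l^sv=0,\qquad \omega_l(W_l-I)v=0\quad\mu_l\text{-a.e.}
\end{equation}
Integrate against $(1+\lambda)^{-1}$ and use \eqref{st}. It follows that the invertible matrix $\int(1+xm_l(-1))^{-1}d\beta_l$ maps $\ker\Gamma_l$ into $\ker\omega_l=\bigcap_{i\ne l}\ker\Gamma_i$. So all these kernels have the same dimension, and $\ker\omega_l=\ker\Gamma_i$ for $i\ne l$. When $J\ge3$ or $k=1$, they all coincide. By \eqref{ker}, $W_l$ preserves the common kernel, and hence its orthogonal complement $V$.

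Let $f$ attain \eqref{var} at $\omega_j/2$. Using $f$ also at $\omega_j$ gives $v'(F_j(\omega_j/2)-\Gamma_j/2)v\ge\mathcal E(f)/2$. If $\mathcal E(f)=0$, then $f=W_jv$. Since $(X_j+\omega_j/2)f$ is constant, $\omega_jf$ is then constant, and equal to $\omega_jv$. By \eqref{var}, $\Gamma_jv=0$.

(iii) For a $2k\times2k$ matrix $\Omega\succeq0$, define $\Omega^\circ\succeq0$ by letting $I+\Omega^\circ$ be the Schur complement of the lower right block in $I+\Omega$. For $l\ne j$ we have $X_l^+=\diag(X_l,I)$ a.e. Completing the square in the last $k$ coordinates of $f$ gives
\[
F_l^+(\Omega)=\diag(F_l(\Omega^\circ),0).
\]
For country $j$, let $W_{\cdot G}^+$ denote the first $k$ columns of $W^+$. The Woodbury formula gives
\begin{equation}\label{wood}
(X^++\diag(\omega,0))^{-1}=W^+-W_{\cdot G}^+\,\omega(I+W\omega)^{-1}W^{+\prime}_{\cdot G}.
\end{equation}
Its upper left block is $(X+\omega)^{-1}$, so $F_j^+(\diag(\omega,0))^\circ=F_j(\omega)$. Thus solutions of the two systems correspond through $\Gamma_l^+=\diag(\Gamma_l,0)$ for $l\ne j$ and $\Gamma_j^+=F_j^+(\diag(\omega_j,0))$. In each system the largest solution has the largest $\omega_j$, which proves the claim.
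\end{proof}

A \emph{word} is a formal product $q=\varphi_1(\sK_{j_1})\cdots\varphi_\ell(\sK_{j_\ell})$ with $\varphi_i\in C[0,\infty]$. It is \emph{reduced} if $j_i\ne j_{i+1}$ and $\int\varphi_id\mu_{j_i}=0$ for all $i$. Every word is a linear combination of $1$ and reduced words.

\begin{lem}\label{cfree}
For an admissible array, $T^{-1}\tr q(K)\to\tau(q)$ and $T^{-1}G'q(K)G\to\Phi(q)$, where for reduced words
\begin{equation}\label{cf}
\tau(q)=0,\qquad\Phi(q)=\int\varphi_1d\nu_{j_1}\cdots\int\varphi_\ell\,d\nu_{j_\ell}.
\end{equation}
\end{lem}

\begin{proof}
This is asymptotic conditional freeness; compare \citet{cdg}. We use the conditioning method of \citet{bolt}. Let $\Pi$ project onto $G^\perp$, and insert $I=GG'/T+\Pi+o_P(1)$ between consecutive factors. It suffices to show that
\[
T^{-1}G'\varphi_1(K_{j_1})\Pi\cdots\Pi\varphi_\ell(K_{j_\ell})G\to0\qquad(\ell\ge2).
\]
Conjugating the $K_j$ by independent Haar rotations $O_j$ of $G^\perp$ preserves the joint law. Conditionally on everything else, an entry has the form
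\[
(O_{j_1}u)'(O_{j_2}D_2O_{j_2}')\cdots(O_{j_{\ell-1}}D_{\ell-1}O_{j_{\ell-1}}')O_{j_\ell}\tilde u,
\]
where $u,\tilde u,D_i$ are bounded and $\tr D_i=o(T)$.

Reveal $O_{j_1}u$ and $O_{j_\ell}\tilde u$, and then evaluate the product from right to left. Call a vector fresh if, given the past, it is within $o_P(1)$ of a bounded multiple of a uniform unit vector. A Haar matrix that has been revealed on finitely many vectors is still Haar on their orthogonal complement. So it sends a vector asymptotically orthogonal to them to a fresh vector. A fresh vector $w$ is asymptotically orthogonal to all earlier vectors. The vector $D_iw$ is asymptotically orthogonal to these and also to $w$, because $\tr D_i=o(T)$. By induction, each further application of $O_{j_i}'$ or $O_{j_i}$ produces a fresh vector. The last one is asymptotically orthogonal to $O_{j_1}u$. When $\ell=2$, this follows directly from independence.

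The same argument, started from an independent uniform vector, gives $\tau(q)=0$.
\end{proof}

The maps $\Phi$ and $\tau$ are limits of Gram functionals, so the GNS construction applies. The words act on a separable real Hilbert space $\cH$, generated by vectors $g_1,\dots,g_k$ with $\ip{g_a}{qg_b}=\Phi(q)_{ab}$. They also act on the free product space $\cF$ of the trace $\tau$. In both spaces, bounded Borel functions of $\sK_j$ are strong limits of uniformly bounded continuous ones, so \eqref{cf} extends to them. Let $g=(g_1,\dots,g_k)\in\R^k\otimes\cH$, and define
\[
\sH=\sum_jX_j(\sK_j)-(J-1)I
\]
on $\R^k\otimes\cH$ and on $\R^k\otimes\cF$. Let $a$ be the projection of $g$ onto $\ker\sH$, and put $\psi_\eta(h)=(1-|h|/\eta)_+^{1/2}$.

\begin{lem}\label{stein}
For an admissible array:
\begin{itemize}
\item[(i)] The spectral measure of $g$ under $\sH$ is carried by $[0,\infty)$. The Gram matrix of the $k$ components of $\psi_\eta(\sH)g$ is $I-(\mathrm{id}\otimes\tau)\max(\sH,\eta)^{-1}$.
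\item[(ii)] Every component of $g-a$ is orthogonal to $qa_i$, for all words $q$ and all $i$.
\item[(iii)] The matrix spectral measure of $a$ under $\sK_j$ is
$d\chi_j=d\nu_j-(X_j+\omega_j)^{-1}d\mu_j$. Its total mass is $M$.
\end{itemize}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{key}
\ip{\sH g}{\mathsf Qg}=(\tr\otimes\tau)(\mathsf Q)
\end{equation}
for $\mathsf Q=E\otimes q$, where $E$ is a $k\times k$ matrix. Suppose that $q$ is $1$, or is reduced and does not begin with $j$. Then \eqref{cf} gives $\Phi(\varphi(\sK_j)q)=(\int\varphi\,d\nu_j)\Phi(q)$ for every $\varphi$. By \eqref{Xnu},
\[
\ip{X_j(\sK_j)g}{(E\otimes\varphi(\sK_j)q)g}=\Big(\int\varphi\,d\mu_j\Big)\ip g{(E\otimes q)g}.
\]
So for a reduced word, the country of its first letter contributes zero to the left side of \eqref{key}. Each of the other $J-1$ countries contributes $\ip g{\mathsf Qg}$, and the total is zero. For $q=1$ the total is $\tr E$. This proves \eqref{key}, which extends to sums and norm limits.

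Take $\mathsf Q$ to be a function of $\sH$. Then $h$ times the spectral measure of $g$ equals the spectral measure of $\sH$ under $\tr\otimes\tau$. Both measures are positive, so neither charges $(-\infty,0)$, and the second has no atom at zero. On $[0,\infty)$, write $1-\psi_\eta(h)=hf_\eta(h)$ with $f_\eta$ continuous. Expanding, and using \eqref{key} and the trace property,
\begin{equation}\label{gram}
\ip{\psi_\eta(\sH)g}{\mathsf Q\psi_\eta(\sH)g}=\ip g{\mathsf Qg}-(\tr\otimes\tau)\big(\mathsf Q\max(\sH,\eta)^{-1}\big),
\end{equation}
because $2f_\eta-hf_\eta^2=1/\max(h,\eta)$. This gives (i). Similarly,
\[
\ip{g-\psi_\eta(\sH)g}{\mathsf Q\psi_{\eta'}(\sH)g}=(\tr\otimes\tau)\big(f_\eta(\sH)\mathsf Q\psi_{\eta'}(\sH)\big),
\]
which tends to zero with $\eta'$. Letting $\eta\to0$ afterwards gives (ii).

For (iii), we compute on $\cF$. Fix orthonormal bases of the centered subspaces of the $L^2(\mu_j)$. The reduced words in these bases, together with the empty word, form an orthonormal basis of $\cF$. We view it as a rooted tree. A vertex $w$ that does not begin with $j$, together with its children $\varphi(\sK_j)w$, spans a copy of $L^2(\mu_j)$ on which $\sK_j$ acts by multiplication. Call this a $j$-star with center $w$.

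A vector $f\in\R^k\otimes\cF$ restricts on each star to a function whose mean is the value of $f$ at the center. Each non-root vertex is a child in exactly one star, so
\[
\ip f{\sH f}=\|f(\text{root})\|^2+\sum_{\text{stars}}\mathcal E(f|_{\text{star}}).
\]
Fix the value $v$ at the center of a $j$-star, and minimize the contribution of this star and its descendants, allowing $i$ nonzero generations. By \eqref{var} and induction, the infimum is $v'\Gamma_j^{(i)}v$, where $\Gamma^{(i)}$ is the iterate in Lemma \ref{fp}(i).

Finitely supported vectors are dense. So the infimum of $\ip f{\sH f}$, over all $f$ equal to $f_0$ on the $j$-star at the root, is $\int f_0'(X_j+\omega_j)f_0\,d\mu_j$. By Legendre duality,
\[
\ip{v\otimes\varphi}{\sH^{-1}(v\otimes\varphi)}=\int\varphi^2\,v'(X_j+\omega_j)^{-1}v\,d\mu_j .
\]
Now take $\mathsf Q=vv'\otimes\varphi(\sK_j)^2$ in \eqref{gram} and let $\eta\to0$. The total mass is $I-(I+\omega_j+\Gamma_j)^{-1}=M$.
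\end{proof}

Next, fix $j$ and work in the space $\cH$ of $G^+$. Let $g$ and $a$ now denote the first $k$ components of $g^+$ and $a^+$. Let $\mathsf z$ and $b$ be the linear combinations of $g^+$ and $a^+$, respectively, that correspond to $\zeta_j$. The operator $\sH$ is still formed from the $k\times k$ functions $X_l$.

\begin{lem}\label{load}
\begin{itemize}
\item[(i)] The Gram matrix of $a$ is $M$. The spectral measure $\chi^b$ of $b$ under $\sK_j$ satisfies $\int_{(0,\infty)}\lambda^{-1}d\chi^b=Q_j$.
\item[(ii)] We have $\sH a=0$. The components of $1_{(0,\infty)}(\sK_j)b$ lie in the closed span $\mathcal K$ of the vectors $\varphi(\sK_j)a_i$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from Lemmas \ref{profile}, \ref{fp}(iii) and \ref{stein}(iii), and \eqref{wood}.

For (ii), note that for $l\neq j$ we may take $X_l^+=\diag(X_l,I)$ everywhere, since \eqref{Xnu} still holds. The equation $\sH^+a^+=0$ then reads
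\[
X_j^+(\sK_j)a^+=(u,0),\qquad u=-\sum_{l\ne j}(X_l(\sK_l)-I)a .
\]
On the spectral subspace of $\sK_j$ for $\mathcal A_j^c$, it gives $u=0=X_ja$. On the spectral subspace for $\mathcal A_j\cap\{\|W^+_j\|\le C\}$, multiplying by $W_j^+$ gives $a=W_ju$ and $b=L_ju=L_jX_ja$. Letting $C\to\infty$, we get $X_j(\sK_j)a=u$, that is, $\sH a=0$. We also get that the components of $1_{\mathcal A_j}(\sK_j)b$ lie in $\mathcal K$.

It remains to treat $1_N(\sK_j)b$ for compact $N\subset(0,\infty)\setminus\mathcal A_j$. By Lemma \ref{stein}(ii)--(iii), the spectral measure of $g^+-a^+$ is absolutely continuous with respect to $\mu$. Hence $1_Nb=1_N\mathsf z$ and $1_Na=1_Ng$. For $\operatorname{Im}z>0$, the imaginary parts of \eqref{st} give, in the complexified space,
\begin{equation}\label{link}
\big\|(\sK_j-z)^{-1}\big(\mathsf z_i+g_i/m(z)\big)\big\|^2=(1+|m(z)|^{-2})\int\frac{d\mu(\lambda)}{|\lambda-z|^2}.
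\end{equation}
By \eqref{mp}, either $|m|\ge1/(2D)$ or $1\le|m|(|z|+2cD)$. So $|m|^{-1}$ is bounded for bounded $z$.

Cover $N$ by those intervals $\Delta$ of a grid of mesh $\delta$ that meet it. Let $z_\Delta$ be the center of $\Delta$ plus $i\delta$. By \eqref{link}, the squared distance from $1_N(\sK_j)\mathsf z_i$ to $\mathcal K$ is at most
\[
C\int\sum_\Delta\frac{\delta^2}{|\lambda-z_\Delta|^2}\,d\mu(\lambda).
\]
The integrand is uniformly bounded, and it tends to zero off $N$ as $\delta\to0$. Since $\mu(N)=0$, the distance is zero.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $V$ be as in Lemma \ref{fp}(ii), and put $r=\dim V$. In this subsection, $X_j$, $\Gamma_j$ and $\omega_j$ are restricted to $V$.

\begin{lem}\label{gap}
If $r>0$, there is $\delta>0$ with the following property. Let $\widehat X_j\succeq0$ be continuous $r\times r$ functions on $[0,\infty]$ with $\int\|\widehat X_j-X_j\|d\mu_j\le\delta$. Then, with probability tending to one,
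\[
\widehat H=\sum_j\widehat X_j(K_j)-(J-1)I
\]
has at most $rk$ eigenvalues below $\delta$.
\end{lem}

\begin{proof}
Put $\Xi=I+\sum_j\Gamma_j/2$. By Lemma \ref{fp}(ii), there is $\delta_0>0$ such that
\begin{equation}\label{slack}
\Big(\int(S_j+\omega_j/2)^{-1}d\mu_j\Big)^{-1}\succeq\Xi+2\delta_0I
\end{equation}
for all $S_j\succeq0$ close enough to $X_j$ in $L^1(\mu_j)$. Here we use $\omega_j\succ0$. Take $\delta\le\delta_0/2$ small. Approximate $\widehat X_j$ uniformly within $\delta/J$ by a step function $S_j\succeq0$, with values $S_{ji}$ on finitely many intervals whose interior endpoints are not atoms of $\mu_j$. Then \eqref{slack} holds.

Let $P_{ji}$ project onto the intersection of $G^\perp$ with the spectral subspace of $K_j$ for the $i$th interval. Then $S_j(K_j)\succeq\sum_iS_{ji}\otimes P_{ji}$. Given $G$, these families of mutually orthogonal subspaces of $G^\perp$ are rotation invariant and independent over $j$. Their relative dimensions converge to the $\mu_j$ masses of the intervals.

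We compare them with Gaussian matrices, as in \citet{cm}. Choose a uniformly random basis of $G^\perp$ adapted to the ordered subspaces, and attach to it independent ordered GOE eigenvalues. This gives independent GOE matrices $Z_j$ on $G^\perp$. On the corresponding quantile intervals of the semicircle law, let $h_j$ be $S_{ji}$ times a continuous cutoff in $[0,1]$ that vanishes near the endpoints. Then $\sum_iS_{ji}\otimes P_{ji}\succeq h_j(Z_j)$ with probability tending to one. For cutoffs close enough to one, \eqref{slack} holds for $h_j$ and the semicircle law, with $\delta_0$ in place of $2\delta_0$.

By \citet{schultz}, the norm of any polynomial in independent GOE matrices converges to the norm of the same polynomial in free semicircular elements $\mathsf S_j$. This extends in the standard way to fixed matrix coefficients and continuous functions. So $\lambda_{\min}(\sum_jh_j(Z_j))$ converges to the bottom of the spectrum of $\sum_jh_j(\mathsf S_j)$.

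We bound the latter as in \citet{lehner}. On the free product space, let $E_j$ project onto the centers of the $j$-stars. Then $\sum_jE_j\succeq(J-1)I$. Minimizing on each star gives $h_j(\mathsf S_j)+\omega_j/2\succeq(\Xi+\delta_0I)\otimes E_j$. Since $\sum_j\omega_j/2=(J-1)(\Xi-I)$,
\[
\sum_jh_j(\mathsf S_j)\succeq(J-1)(1+\delta_0)I.
\]
So the quadratic form of $\widehat H$ is at least $\delta_0-\delta-o_P(1)$ on the unit sphere of $\R^r\otimes G^\perp$, a subspace of codimension $rk$. Taking $\delta<\delta_0/2$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}.}
Fix $j$, and use the notation of Lemma \ref{load}. If $r=0$, then $a=0$ and $Q_j=0$, so \eqref{u1} and \eqref{u2} are trivial. Suppose that $r>0$. The Gram matrix of $a$ is $M$, so $a\in V\otimes\cH$.

Given $\eps>0$, approximate $a$ within $\eps$, inside $V\otimes\cH$, by a combination of words applied to $g^+$. Let $U$ be the same expression in the $K_l$ and $G^+/\sqrt T$. By Lusin's and Weierstrass's theorems, there is a candidate with $0\preceq\widehat X_l\preceq CI$ that satisfies the condition of Lemma \ref{gap}, and whose pooled operator $\sum_l\widehat X_l(\sK_l)-(J-1)I$ maps $a$ to a vector of norm at most $\eps$. Lemma \ref{cfree} gives $\|\widehat HU\|_F\le C\eps+o_P(1)$. For large $T$, this candidate is used in Step 1, and $n\ge rk$. Hence
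\begin{equation}\label{near}
\|U-\widehat PU\|_F\le C\eps/\delta+o_P(1).
\end{equation}
For $v\in\R^k$ and $s=\widehat PUv$, we have $\|\widehat PGv\|^2/T\ge2s'Gv/\sqrt T-\|s\|^2$. As $T\to\infty$ and then $\eps\to0$, the right side tends to $2\ip{gv}{av}-\|av\|^2$. By Lemma \ref{stein}(ii), this is $v'Mv$. This proves \eqref{u1}.

For \eqref{u2}, let $0\le\varphi\le1$ be continuous with compact support in $(0,\infty)$. By Lemma \ref{load}(ii), we can approximate $\varphi(\sK_j)bv$ by $\sum_i(\varphi\varphi_i)(\sK_j)a_i$ with continuous $\varphi_i$. Put
\[
s=\sum_i(\varphi\varphi_i)(K_j)\widehat PU_i,\qquad w=Y_j'K_j^\dagger s/\sqrt T,
\]
where $U_i$ is the $i$th column of $U$. By uniform continuity, $w$ is within $o_P(1)$ of the range of $\widehat P_j$. Also $\|w\|^2=s'K_j^\dagger s$, and
\[
w'B_jv=s'K_j^\dagger\zeta_jv/\sqrt T+o_P(1).
\]
The noise $\xi$ is negligible here, because $K_j^\dagger s$ lies in a subspace of dimension $o(T)$ that is determined by the data.

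Now use $\|\widehat P_jB_jv\|^2\ge2w'B_jv-\|w\|^2-o_P(1)$. Let $T\to\infty$, then $\eps\to0$, and then refine the $\varphi_i$. By \eqref{near} and Lemma \ref{stein}(ii), the right side tends to $\int(2\varphi-\varphi^2)\lambda^{-1}v'd\chi^bv$. Letting $\varphi\uparrow1$ gives $v'Q_jv$.

For \eqref{u3}, note that dropping $T_0$ dates changes none of the limits. A unit vector $w$ in the range of $\widehat P_j$ has $\|Y_jw\|^2/T\le n$. Write $w=w_1+w_2$, where $w_1$ lies in the $o(T)$-dimensional spectral subspace on which $\Sigma^j$ exceeds $2D$. Standard bounds on Gaussian singular values give, uniformly in $w$ and with probability tending to one,
\[
\|Y_jw_1\|\ge\tfrac12\sqrt T\,\|(\Sigma^j)^{1/2}w_1\|,\qquad \|Y_jw_2\|\le C\sqrt T .
\]
So $w'\Sigma^jw\le Cn$, and $\tr(\widehat P_j\Sigma^j)\le Cn^6$. Given the first $T-T_0$ dates, the mean of $\|\widehat\Sigma^{jl}-\widehat P_j\Sigma^{jl}\widehat P_l\|_F^2$ is therefore at most $Cn^{12}/T_0\to0$. Finally,
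\begin{equation}\label{pyth}
\|\Sigma^{jl}-P_j\Sigma^{jl}P_l\|_F^2=\|\Sigma^{jl}\|_F^2-\tr(B_j'P_jB_j\,B_l'P_lB_l)
\end{equation}
for any projections $P_j$ and $P_l$. So \eqref{u3} follows from \eqref{u2}. \qed

\subsection{Proof of Theorem \ref{lower}}

Generate $Y_j$ from the center of $\Theta_T$, and let the observed data be
\[
\widetilde Y_j=Y_jA_j,\qquad A_j=\mathcal W_j^{1/2}O_j .
\]
Here $O_j$ is Haar orthogonal, $\mathcal W_j$ is the sample second moment of $N$ standard normal vectors in $\R^{p_j}$, and all of these are independent. The arrays $G$, $\zeta_j$ and $G^+$ are defined from the unperturbed model. Put $\widetilde K_j=\widetilde Y_j\widetilde Y_j'/T$. We write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information.

\begin{lem}\label{ent}
For an admissible array, if $N/T\to\infty$ slowly enough, then
\[
\liminf\,T^{-1}\mathsf h(G\mid\widetilde K_j)\ge\frac12\int\log\det(2\pi eW_j)\,d\mu_j .
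\]
\end{lem}

\begin{proof}
The integral is finite, since $W\succeq\sigma^2I$ is integrable. By a diagonal argument, it suffices to treat $N=C_0T$ with $C_0$ fixed.

Fix $\delta,\eta>0$. Divide $[\delta,1/\delta]$ into $\ell\le C\eta^{-1}\log(1/\delta)$ intervals, whose endpoints have ratio at most $1+\eta$ and are not atoms of $\mu$ or $\nu$. The \emph{bins} are those intervals that have positive $\mu$ mass, together with $\{0\}$ if $c<1$. For $c<1$ the nonzero eigenvalues of $K$ stay away from zero, while for $c\ge1$ we have $\mu(\{0\})=0$. So the complement of the bins has $\mu$ mass that tends to zero with $\delta$. If $P_\Delta$ is the spectral projection of $K$ for a bin $\Delta$, with rank $d_\Delta$, then
\[
d_\Delta/T\to\mu(\Delta),\qquad S_\Delta/T\to\nu(\Delta),\qquad\text{where }S_\Delta=G'P_\Delta G.
\]
On the unlikely event that $d_\Delta<\sqrt T$, we count $\Delta$ as part of the complement.

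\emph{Randomizing within the bins.} Write $P_\Delta G=U_\Delta S_\Delta^{1/2}$ with an orthonormal $k$-frame $U_\Delta$. Draw an independent uniform $k$-frame $U_\Delta^\sharp$ in the range of $P_\Delta$. A product of at most $k$ Householder reflections maps $U_\Delta^\sharp$ to $U_\Delta$, one column at a time. Let $O$ act in this way on each bin, and as the identity elsewhere. Put
\[
K^\sharp=OKO',\qquad G^\sharp=O'G .
\]
The construction commutes with rotations of $\R^T$. So the pairs $(G,K^\sharp)$ and $(G^\sharp,K)$ have rotation-invariant laws. They always lie in the same orbit, so they have the same law. Hence $\mathsf h(G\mid K^\sharp)\ge\mathsf h(G^\sharp\mid Y)$.

\emph{Entropy after randomization.} Given $Y$, the components of $G^\sharp$ in the bins and in the complement are independent. A component in a subspace of dimension $d$ has entropy at least $(kd/2)\log(2\pi e\sigma^2)$. In a bin, the component is rotation invariant with Gram matrix $S=S_\Delta$. By the Wishart Jacobian, its entropy is
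\[
\mathsf h(S\mid Y)+\frac{d-k-1}2\,\E(\log\det S\mid Y)+\log\frac{\pi^{dk/2}}{\varGamma_k(d/2)},
\]
where $\varGamma_k$ is the multivariate gamma function.

Given $Y$, the noncentral Wishart matrix $S$ is the sum of a positive semidefinite matrix and an independent central Wishart matrix, with $d-k$ degrees of freedom and scale at least $\sigma^2I$. So $\mathsf h(S\mid Y)\ge-C$, and the negative part of $\log\det(S/d)$ is uniformly integrable. By Stirling's formula, Fatou's lemma and concavity, the bin contributes at least
\[
\frac{T\mu(\Delta)}2\log\det\frac{2\pi e\,\nu(\Delta)}{\mu(\Delta)}-o(T)\ge\frac T2\int_\Delta\log\det(2\pi eW)\,d\mu-o(T).
\]

\emph{Cost of the randomization.} Given $(G,Y,K^\sharp)$, the matrix $\widetilde K$ is the sample second moment of $N$ vectors from $N(0,K)$. Thus
\[
\mathsf I(G;\widetilde K\mid K^\sharp)\le N\,\E\KL\big(N(0,K)\,\|\,N(0,K^\sharp)\big).
\]
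The matrices $K$ and $K^\sharp$ have the same range, and they differ by rank at most $2k$ in each of at most $\ell$ bins. Their relative eigenvalues $x$ lie in $[(1+\eta)^{-1},1+\eta]$, so $x-1-\log x\le\eta^2$. The bound is therefore at most $Nk\ell\eta^2\le CC_0T\eta\log(1/\delta)$.

Finally, $\mathsf h(G\mid\widetilde K)\ge\mathsf h(G\mid K^\sharp)-\mathsf I(G;\widetilde K\mid K^\sharp)$. Let $T\to\infty$, then $\eta\to0$, and then $\delta\to0$.
\end{proof}

Fix a sequence $N$ with $N/T\to\infty$ for which the lemma holds for $G$ and for the $J$ arrays $G^+$. Then $\|A_j'A_j-I\|\to0$. Conditioning on an event whose probability tends to one gives a prior on some $\Theta_T(\eps_T)$ with $\eps_T\to0$. This does not affect limits in probability, so we work without the conditioning. Since $\|(\widetilde K_j+1)^{-1}-(K_j+1)^{-1}\|\to0$, Lemmas \ref{profile} and \ref{cfree} hold for the $\widetilde K_j$, with the same limits.

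\begin{lem}\label{post}
For an admissible array, any $\varphi\in C[0,\infty]$, and any projection $P$ of rank $o(T)$ computed from the $\widetilde Y_l$,
\[
T^{-1}G'\varphi(\widetilde K_j)P\varphi(\widetilde K_j)G\preceq\int\varphi^2d\chi_j+o_P(1).
\]
This includes the case $J=1$, where $\omega_1=0$.
\end{lem}

\begin{proof}
Because of the $O_l$, the data are independent of $G$ given the $\widetilde K_l$. We drop the tildes and write $K=(K_1,\dots,K_J)$. Fix $\eta\in(0,1/2)$. Constants denoted by $C$ do not depend on $\eta$.

Approximating $X_l+\eps I$ by continuous functions, we can find $\widehat X_l$ on $[0,\infty]$ with $0\prec\widehat X_l\preceq(\sigma^{-2}+1)I$ such that $\widehat X_l(\sK_l)$ is as close as we wish to $X_l(\sK_l)$, strongly on $\cH\oplus\cF$, and
\[
\int\log\det\widehat X_l\,d\mu_l\ge\int\log\det X_l\,d\mu_l-\eta .
\]
Put
\[
H=\sum_l\widehat X_l(K_l)-(J-1)I,\qquad\Lambda=\max(H,\eta)^{-1},\qquad A=\psi_\eta(H)G .
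\]
By Lemmas \ref{cfree} and \ref{stein}(i), for a good enough approximation, with probability tending to one,
\begin{equation}\label{two}
\big\|T^{-1}A'A+T^{-1}(\mathrm{id}\otimes\tr)\Lambda-I\big\|\le\eta/2,\qquad \ip G{(\Lambda^{-1}-H)G}\le2k\eta T .
\end{equation}
We claim that, for large $T$,
\begin{equation}\label{claim}
\E\KL\big(\operatorname{law}(G\mid K)\,\|\,N(0,\Lambda)\big)\le C\eta T .
\end{equation}

\emph{Reduction of \eqref{claim}.} Let $\phi$ be the standard Gaussian density of $G$, and let $\phi\ell_l$ be the density of $N(0,\widehat X_l(K_l)^{-1})$. By \eqref{Xnu}, $\int\tr(X_ld\nu_l)=k$. So Lemma \ref{ent} gives
\[
D_l:=\E\KL\big(\operatorname{law}(G\mid K_l)\,\|\,\phi\ell_l\big)\le C\eta T .
\]
Let $\mathbb P$ be the law of $K$, and let $\mathbb P_0$ be the product of its marginals. Put
\[
\mathcal D=\tfrac12\log\det\Lambda+\tfrac12\sum_l\log\det\widehat X_l(K_l).
\]
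By conditional independence, the posterior density is $\phi\prod_l\{p(G\mid K_l)/\phi\}$ divided by $d\mathbb P/d\mathbb P_0$. So the left side of \eqref{claim} equals
\begin{equation}\label{chain}
\sum_lD_l-\KL(\mathbb P\,\|\,\mathbb P_0)+\E\mathcal D+\tfrac12\E\ip G{(\Lambda^{-1}-H)G}.
\end{equation}
The last term is at most $C\eta T$, by \eqref{two} and uniform integrability. It remains to show that $\KL(\mathbb P\,\|\,\mathbb P_0)\ge\E\mathcal D-C\eta T$.

\emph{A lower bound on the divergence.} Let $\mathcal S=\{U:\|U'U/T-I\|\le\eta\}$, and put
\[
\mathcal L(K)=\int_{\mathcal S}\phi(U)\prod_l\ell_l(U,K_l)\,dU .
\]
By rotation invariance, $\E\ell_l(U,K_l)$ depends only on $U'U$. Its logarithm varies by at most $C\eta T$ on $\mathcal S$, and it integrates to one against $\phi$. Since $\int_{\mathcal S}\phi\to1$, it is at most $2e^{C\eta T}$ on $\mathcal S$. Hence $\log\E_{\mathbb P_0}\mathcal L\le C\eta T$.

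On the other hand, let $Z\sim N(0,\Lambda)$ given $(G,K)$. The change of variables $U=A+Z$ gives
\[
\mathcal L(K)=e^{\mathcal D}\,\E_Z\Big[1_{\mathcal S}(A+Z)\exp\Big\{\tfrac12\ip Z{(\Lambda^{-1}-H)Z}-\ip{HA}Z-\tfrac12\ip A{HA}\Big\}\Big].
\]
Here $\Lambda^{-1}\succeq H$, $\ip{HA}Z=O_P(\sqrt T)$, and $\ip A{HA}\le\eta\|G\|_F^2$. By \eqref{two} and $\|\Lambda\|\le1/\eta$, we have $A+Z\in\mathcal S$ with probability tending to one. So $\log\mathcal L\ge\mathcal D-C\eta T$ with probability tending to one. Moreover, $(\log\mathcal L-\mathcal D)/T$ is bounded below deterministically for fixed $\eta$. The Donsker--Varadhan inequality now gives
\[
\KL(\mathbb P\,\|\,\mathbb P_0)\ge\E\log\mathcal L-\log\E_{\mathbb P_0}\mathcal L\ge\E\mathcal D-C\eta T .
\]
This proves \eqref{claim}.

\emph{Conclusion.} Assume $|\varphi|\le1$, and put $s(h)=\min(1,h_+/\sqrt\eta)$. Then $s(H)\Lambda s(H)\preceq\eta^{-1/2}I$. Let
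\[
\mathcal R=\|P\varphi(K_j)\,[s(H)G]\|_F^2 .
\]
If $G$ had the law $N(0,\Lambda)$ given the data, $\mathcal R$ would be a Gaussian quadratic form of rank $o(T)$, with eigenvalues at most $\eta^{-1/2}$. The mean of $\exp(\sqrt\eta\,\mathcal R/4)$ would then be $e^{o(T)}$. So \eqref{claim} and the Donsker--Varadhan inequality give $\E\mathcal R\le C\sqrt\eta\,T$.

The remaining part of $G$ is $(1-s)(H)G$. Let $T\to\infty$, then refine the $\widehat X_l$, and then let $\eta\to0$. By Lemma \ref{stein}, the Gram matrix of $\varphi(K_j)[(1-s)(H)G]/\sqrt T$ tends to that of $\varphi(\sK_j)a$, which is $\int\varphi^2d\chi_j$. Since $\|P\|\le1$, the triangle and Markov inequalities complete the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower}.}
Lemma \ref{post} with $\varphi=1$ gives \eqref{l1}.

For \eqref{l2}, omit the index $j$. The drawn loading matrix $A'B$ is within $o_P(1)$ of $B^*=A^{-1}B^\flat$, and $\widetilde YB^*=\zeta-\xi$. Put $\widetilde S=\widetilde Y'\widetilde Y/T$. Let $0\le\varphi\le1$ be continuous, compactly supported in $(0,\infty)$, and equal to one on $[s,1/s]$. Put $\varphi_1(\lambda)=\varphi(\lambda)/\sqrt\lambda$. Then
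\[
\varphi(\widetilde S)B^*=\mathcal U\varphi_1(\widetilde K)(\zeta-\xi)/\sqrt T,
\]
where $\mathcal U$ is a partial isometry determined by the data. Apply Lemma \ref{post} to $G^+$, with $P$ the projection onto the range of $\mathcal U'P_j$. The term with $\xi$ is negligible. By Lemma \ref{load}(i),
\[
\|P_j\varphi(\widetilde S)B^*v\|^2\le v'Q_jv+o_P(1).
\]
We show that the rest of $B^*$ is negligible as $s\to0$. Its squared norm on the eigenvalues above $1/s$ is at most $s\|\zeta-\xi\|_F^2/T$. For the small eigenvalues there are two cases.
\begin{itemize}
\item Let $c\le1$. The squared norm on $[0,s]$ is at most
\[
2s\tr B^{*\prime}(\widetilde S+s)^{-1}B^*\to2\tr\int\frac{d\beta}{1+xm(-s)},
\]
by \eqref{st}. Equation \eqref{mp} reads $sm=1-c+c\int(1+xm)^{-1}d\pi$, which forces $m(-s)\to\infty$ as $s\to0$.
\item Let $c>1$. For small $s$, there is no eigenvalue in $(0,s]$, with probability tending to one. The kernel of $\widetilde Y$ has dimension of order $T$. Given the data, the component of $B^*$ in this kernel is rotation invariant, because of the Haar matrix in $A$. So its image under $P_j$ is $o_P(1)$.
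\end{itemize}
This proves \eqref{l2}.

For \eqref{l3}, we may assume that $\|\widetilde\Sigma^{jl}\|_F\le C$, since otherwise the loss already exceeds $R_{jl}$. Let $P_j$ and $P_l$ project onto its leading $\lfloor\sqrt T\rfloor$ left and right singular vectors. The remainder of $\widetilde\Sigma^{jl}$ has operator norm $o(1)$, so its inner product with the rank-$k$ matrix $\Sigma^{jl}$ is $o_P(1)$. Hence
\[
\|\widetilde\Sigma^{jl}-\Sigma^{jl}\|_F^2\ge\|\Sigma^{jl}-P_j\Sigma^{jl}P_l\|_F^2-o_P(1),
\]
and \eqref{l3} follows from \eqref{pyth} and \eqref{l2}.

Finally, take any sequence of parameters in $\Theta_T(\eps_T')$. The eigenvalues of $\Sigma^j$ change by factors $1+o(1)$. For every $t\ge0$,
\[
B'A(I+tA'\Sigma A)^{-1}A'B=B'\big((AA')^{-1}+t\Sigma\big)^{-1}B\to\int\frac{d\beta}{1+tx}.
\]
So the sequence satisfies Assumption \ref{as} with the same limits, and Theorem \ref{upper} applies to it. This gives the uniformity. \qed

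\subsection{Proof of Theorem \ref{votes}}

By \eqref{st} and $\bar\beta_j>0$, we have $\nu_j\ne\mu_j$. So $v_j>0$. If $\int W_jd\mu_j<1$, then $F_j(0)>0$. Otherwise \eqref{F} gives
\[
\frac{\omega+F_j(\omega)}\omega=\frac{\int W_j^2(1+\omega W_j)^{-1}d\mu_j}{\int W_j(1+\omega W_j)^{-1}d\mu_j}\to\int W_j^2d\mu_j\qquad(\omega\downarrow0).
\]
In both cases $F_j(\omega)/(\omega+F_j(\omega))$ increases to $v_j$ as $\omega\downarrow0$, by concavity.

Suppose that $M>0$. By Lemma \ref{fp}(ii), $\omega_j>0$, and the ratio at $\omega_j$ is strictly less than the ratio at $\omega_j/2$. Therefore
\[
1=\sum_j\frac{\Gamma_j}{\omega_j+\Gamma_j}<\sum_jv_j .
\]
Conversely, suppose that $\sum_jv_j>1$. Choose $0<u_j<v_j$ with $\sum_ju_j=1$. For small $t>0$ we have $tu_j\le F_j(t(1-u_j))$. So the largest solution satisfies $\Gamma_j\ge tu_j$, and $M>0$.

If $M=0$, then $a=0$, and Lemma \ref{load} gives $Q_j=0$. If $M>0$, the integral in \eqref{Q} is positive. \qed

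\subsection{Proof of Theorem \ref{bless}}

(i) The proof of \eqref{l2} applies to country $j$ alone. In that case $\omega_j=0$, and the bound is $Q_j^0$.

To attain the bound, take continuous functions $0\le\varphi_i\le1$, compactly supported in $(0,\infty)$, that converge $(\mu_j+\tr\rho_j)$-a.e.\ to the indicator of $(0,\infty)\setminus\mathcal A_j$. Project onto the domestic sample eigenvectors whose eigenvalues satisfy $\varphi_i\ge1/2$. Their number is at most $2T\int\varphi_id\mu_j+o_P(T)$. By Lemma \ref{profile}, the part of $B_j'B_j$ that they explain is at least $\int(2\varphi_i-1)_+\lambda^{-1}d\rho_j-o_P(1)$. Let $i\to\infty$ slowly. The rank is then $o(T)$ with probability tending to one, and the explained part tends to $Q_j^0$. On the exceptional event we use the zero projection.

(ii) By Assumption \ref{as}(iii), $L_j(\lambda)\succ0$ for $\mu_j$-a.e.\ $\lambda>0$. The matrix $\omega_j(I+W_j\omega_j)^{-1}$ is positive semidefinite, and by Lemma \ref{fp}(ii) it has the same rank as $M$. Both claims follow from \eqref{Q}. \qed

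\end{document}
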